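\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cov}{cov}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\title[Ejsmont's characterization by the binomial theorem]
{A Proof of Ejsmont's Characterization of the Normal Distribution
by the Binomial Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{Primary: 62E10. Secondary: 46L54.}
\keywords{Moments, characterization of normal distribution}

\begin{document}

\begin{abstract}
Ejsmont \cite{Ejsmont} considered independent random vectors
$(X_1,\dots,X_m,Y)$ and $(X_{m+1},\dots,X_n,Z)$, $1\le m<n$, with all moments
and with nondegenerate $X_i$. He proved that if the law of
$\sum_{i=1}^n a_iX_i+Y+Z$ is a function of $\sum_{i=1}^n a_i^2$, then the $X_i$
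are independent, share one centered normal law, and are uncorrelated with $Y$
and $Z$. We prove this theorem by comparing coefficients in two binomial
expansions, with no cumulants, no scaling limit and no functional equation.
For normality, the only independence used is that of $X_1$ and $X_n$.
\end{abstract}
\maketitle

\section{Introduction}

\begin{quote}
\textit{\dots\ the probability of any deviation depending solely on its
magnitude, and not on its direction \dots\quad
J.\,F.\,W. Herschel \cite{Herschel}.}
\end{quote}

This note asks how little is needed to prove the characterization of the normal
law found in \cite{Ejsmont}. The subject begins with the noncentral chi-square
statistic $\sum_{i=1}^n(X_i+a_i)^2$, $n\ge2$. Kagan and Shalaevski \cite{KS}
proved that, for i.i.d.\ variables, its law can be a function of
$\sum_{i=1}^n a_i^2$ only in the normal case. Cook \cite{Cook} extended this to
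variables forming two independent blocks. Assuming all moments, Ejsmont
\cite[Theorem 3.2]{Ejsmont} showed that the sums of the $X_i^2$ over the two
blocks may be replaced by general variables $Y$ and $Z$. His result is
Theorem~\ref{thm:main} below.

We know of two earlier proofs, and each rests on a functional equation. The
original one solves Cauchy's additive equation for every cumulant, which settles
the case $n=2$. It then applies that case once to obtain joint normality and
again to obtain zero correlations. The simpler proof of Ejsmont, Milo\v{s}evi\'c
and Obradovi\'c \cite[Theorem 2.1]{EMO} removes $Y+Z$ by letting the coefficients
tend to infinity, factors the characteristic function, and invokes the solution
of Cauchy's multiplicative equation. It requires no moments, and accordingly it
leaves out the assertion about covariances.

We show that, in the setting of \cite{Ejsmont}, neither the limit nor the
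functional equation is needed. One binomial expansion removes $Y+Z$ and gives
the covariances. A single coefficient of a second expansion is the recursion
for the normal moments. All $n$ are treated at once, and the only analysis
involved is the exponential series and the uniqueness theorem for characteristic
functions. The argument also uses less of the hypothesis: it proves normality
without the independence of the two blocks, from which both functional equations
were derived.

Some ingredients are borrowed. Leading coefficients are compared in
\cite{Ejsmont} too, for cumulants and after Cauchy's equation has been solved.
The plan of discarding $Y+Z$ first is that of \cite{EMO}. The case $Y=Z=0$ is the
classical Herschel--Maxwell theorem; see \cite{BrycBook}, and \cite{Mukherjee}
for proofs by limit theorems. In that case it is also known that a condition on
conditional second moments can take the place of independence; see
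\cite{Bryc88} and the references there.

Section 2 recalls the moments of the normal law. Section 3 contains the proof,
followed by remarks on the two problems raised in \cite{Ejsmont}.

\section{Moments of the normal distribution}

We write $\ip{a}{b}$ and $|a|$ for the Euclidean scalar product and norm in
$\R^n$, and $e_1,\dots,e_n$ for the standard basis. If several random variables
have all moments, then so do their products, by H\"older's inequality.

We use one textbook fact. If the moments of a real random variable $U$ satisfy,
for some $v\ge0$,
\begin{equation}\label{eq:normal}
EU^{2k-1}=0,\qquad EU^{2k}=(2k-1)\,v\,EU^{2k-2}\qquad(k\ge1),
\end{equation}
then $Ee^{\ii U}=e^{-v/2}$. Indeed, \eqref{eq:normal} gives
$EU^{2k}/(2k)!=(v/2)^k/k!$, so by Taylor's formula
\[
\Big|Ee^{\ii U}-\sum_{k<N}\frac{(-v/2)^k}{k!}\Big|
\le\frac{EU^{2N}}{(2N)!}=\frac{(v/2)^N}{N!}\longrightarrow0 .
\]

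\section{The characterization theorem}

All the work is in the following proposition, where $W$ stands for $Y+Z$.

\begin{prop}\label{prop:main}
Let $X=(X_1,\dots,X_n)$, $n\ge2$, and $W$ have all moments. Let $X_1$ and $X_n$
be independent, with $\sigma^2:=EX_n^2>0$. If the law of $\ip{a}{X}+W$ depends on
$a\in\R^n$ only through $|a|$, then $X_1,\dots,X_n$ are independent
$N(0,\sigma^2)$ variables and $\cov(X_i,W)=0$ for every $i$.
\end{prop}

\begin{proof}
Put $\mu_k=EX_1^k$. For $a\in\R^n$ and $t\in\R$ the vectors $ta$ and $t|a|e_1$
have the same length, so
\begin{equation}\label{eq:poly}
E\big(t\ip{a}{X}+W\big)^k=E\big(t|a|X_1+W\big)^k .
\end{equation}
Both sides are polynomials in $t$. The coefficients of $t^k$, and for $k=2$ those
of $t$, give
\begin{equation}\label{eq:coef}
E\ip{a}{X}^k=|a|^k\mu_k,\qquad E\big(\ip{a}{X}W\big)=|a|\,E(X_1W).
\end{equation}
Taking $a=-e_1$, we see that $\mu_k=0$ for odd $k$ and that $E(X_1W)=0$. Hence
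\eqref{eq:coef} with $a=e_i$ gives $EX_i=E(X_iW)=0$, and so $\cov(X_i,W)=0$.

Taking $a=e_1+se_n$, we get $E(X_1+sX_n)^{2k}=(1+s^2)^k\mu_{2k}$ for all $s\in\R$
and $k\ge1$. Since $X_1$ and $X_n$ are independent, the coefficients of $s^2$
give
\[
\binom{2k}{2}\mu_{2k-2}\,\sigma^2=k\,\mu_{2k},
\qquad\text{that is,}\qquad
\mu_{2k}=(2k-1)\,\sigma^2\mu_{2k-2}.
\]
By \eqref{eq:coef}, the variable $U=\ip{a}{X}$ therefore satisfies
\eqref{eq:normal} with $v=\sigma^2|a|^2$. Thus
$Ee^{\ii\ip{a}{X}}=e^{-\sigma^2|a|^2/2}$ for all $a\in\R^n$, which is the
characteristic function of $n$ independent $N(0,\sigma^2)$ variables.
\end{proof}

\noindent
Ejsmont's theorem follows at once. Its case $n=2$ is
\cite[Proposition 3.1]{Ejsmont}.

\begin{theo}[Ejsmont]\label{thm:main}
Fix $1\le m<n$. Suppose that the random vectors $(X_1,\dots,X_m,Y)$ and
$(X_{m+1},\dots,X_n,Z)$ are independent and have all moments, that no $X_i$ is
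degenerate, and that the law of $\sum_{i=1}^na_iX_i+Y+Z$ depends on $a\in\R^n$
only through $\sum_{i=1}^na_i^2$. Then $X_1,\dots,X_n$ are independent with a
common centered normal law, and $\cov(X_i,Y)=\cov(X_i,Z)=0$ for every $i$.
\end{theo}

\begin{proof}
Proposition \ref{prop:main} with $W=Y+Z$ gives the law of $(X_1,\dots,X_n)$ and
$\cov(X_i,Y)+\cov(X_i,Z)=0$. Each $X_i$ is independent of $Y$ or of $Z$, so one
of these two terms vanishes, and hence both do.
\end{proof}

\noindent
As in \cite{Ejsmont}, one obtains Cook's result for variables with all moments.

\begin{cor}
Fix $1\le m<n$. Suppose that $(X_1,\dots,X_m)$ and $(X_{m+1},\dots,X_n)$ are
independent and have all moments, that no $X_i$ is degenerate, and that the law
of $\sum_{i=1}^n(X_i+a_i)^2$ depends on $a\in\R^n$ only through $|a|$. Then
$X_1,\dots,X_n$ are independent with a common centered normal law.
\end{cor}

\begin{proof}
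Since $\ip{a}{X}+|X|^2=|X+a/2|^2-|a|^2/4$, Proposition \ref{prop:main} applies
with $W=|X|^2$.
\end{proof}

Two hypotheses of Proposition \ref{prop:main} can be weakened without changing
its proof. Independence entered only through the equalities
$\cov(X_1^{2k},X_n^2)=0$, $k\ge1$. Also, the invariance is needed only for $a$ in
some ball about the origin, because polynomials that agree for small $t$, as
those in \eqref{eq:poly} then do, have the same coefficients.

\medskip
\begin{center} Remarks on Two Problems \end{center}
\smallskip

\noindent
Nothing above depends on these remarks.

\smallskip
\noindent\textbf{Remark 1.}
Problem 1 of \cite{Ejsmont} asks whether the moment assumption can be dropped.
For the conclusion about the law of $X$, the answer is yes \cite{EMO}. This can
also be recovered from Proposition \ref{prop:main}, but here we need the limit
used in \cite{EMO} and we claim no simplification.

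Assume the hypotheses of Theorem \ref{thm:main} except for the moments. If
$|a|=|b|$, then $\ip{a}{X}+(Y+Z)/r$ and $\ip{b}{X}+(Y+Z)/r$ have the same law for
every $r>0$. Letting $r\to\infty$ shows that the characteristic function of $X$
is radial, so the law $P$ of $X$ is orthogonally invariant. Now introduce a
Gaussian weight, as in \cite{KS}. The probability measure
$Q(dx)=c\,e^{-|x|^2}P(dx)$ has all moments. It is still orthogonally invariant,
with two independent blocks and nondegenerate coordinates. By
Proposition~\ref{prop:main} with $W=0$, it has a density proportional to
$e^{-\gamma|x|^2}$ for some $\gamma>0$. So $P$ has a density proportional to
$e^{-(\gamma-1)|x|^2}$, and $\gamma>1$ because $P$ is finite.

\smallskip
\noindent\textbf{Remark 2.}
Problem 2 of \cite{Ejsmont} asks for the free analogue of
Theorem~\ref{thm:main}, in which ``independent'' becomes ``free'' and ``normal''
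becomes ``semicircular''. The conclusion that the $X_i$ are free fails already
for $m=2$, $n=3$ and $Y=Z=0$.

Let $(X_1,X_2)$ be a classical random vector, uniform on the disc of radius $2$
about the origin. Its projection on any unit vector has the standard
semicircular density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. In a free product
with trace $\tau$, take a standard semicircular element $X_3$ free from
$\{X_1,X_2\}$. A sum of two free centered semicircular elements is centered
semicircular, and the variances add \cite{NS}. Hence $a_1X_1+a_2X_2+a_3X_3$ is
centered semicircular with variance $|a|^2$, so the hypothesis holds. If the
centered elements $X_1$ and $X_2$ were free, we would have
$\tau(X_1X_2X_1X_2)=0$. But they commute, so this trace equals
$E(X_1^2X_2^2)>0$.

\end{document}
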